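# A Polylogarithmically Competitive Algorithm for Online Image Segmentation with Submodular Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In image segmentation the colors of $n$ pixels are chosen to minimize a deviation cost plus a separation cost. We study the problem when images arrive as a sequence of frames. Each frame must be colored before the next is seen, and changes of color are charged in the $\ell_1$ norm. We allow convex deviation functions and any separation cost obtained by summing a nonnegative submodular function over the level sets of the coloring. Linear pairwise separation is the special case of a cut function. All costs may change arbitrarily between frames.

We give a randomized algorithm with competitive ratio $O(\log^6 n)$ against an oblivious adversary, independent of the number of colors. In particular, arbitrary nonnegative submodular set functions can be minimized online, with Hamming switching costs, within this ratio. The best published bound we know is $O(n)$, and $\Omega(\log n)$ is necessary. The algorithm solves convex programs of exponential size, and polynomial running time is not claimed.

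The proof rests on a comparison theorem. The mean of a random set can be perturbed by any function that is $O(1/\log^2 n)$-Lipschitz in the cut metric of that set, with a suitable constant. For every nonnegative submodular function vanishing on the empty and the full set, the result costs at most four times the expected cost of the random set.

Key Words and Phrases: Competitive analysis, convex function chasing, Markov random fields, submodular functions

## 1. *Introduction*

Hochbaum [2001] solves the image segmentation problem (IS), with convex deviation and linear separation, through a threshold theorem. Each level set of an optimal coloring solves a binary problem, the *s-excess* problem, which is a minimum cut problem. A video can be treated in the same way, by joining each pixel to its copy in the next frame. But the color assigned to the first frame may then depend on the last one.

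We ask how much is lost when frames must be colored as they arrive. We also ask whether the answer depends on the separation being pairwise, since the threshold theorem needs only submodularity [Chambolle and Darbon 2009; Bach 2013].

Let $V$ be a set of $n\ge2$ pixels, and let the colors be $0,\dots,U$. Frame $t$ specifies a cost function

$$F_t(X)=\sum_{i\in V}G_{ti}(X_i)+\sum_{\alpha=1}^{U}R_t(\{i:X_i\ge\alpha\}).\tag{1}$$

The deviation functions $G_{ti}$ are finite, nonnegative and convex. The separation function $R_t:2^V\to[0,\infty]$ is submodular, with $R_t(\emptyset)=R_t(V)=0$. Given an initial coloring $X^0$, the online problem is

$$\text{(OIS)}\qquad \text{Min}\ \sum_{t=1}^{H}F_t(X^t)+\sum_{t=1}^{H}\|X^t-X^{t-1}\|_1,$$

where $X^t$ is chosen knowing only $F_1,\dots,F_t$. The following are special cases.

(1) *Pairwise segmentation.* For $R_t(S)=\sum_{i\in S,j\notin S}e_{ij}$ the separation cost is $\sum e_{ij}(X_i-X_j)^+$, as in (IS).

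(2) *The convex closure problem.* Infinite weights $e_{ij}$ impose order constraints, which may appear and disappear over time.

(3) *Higher-order fields.* The function $R_t$ may charge a region by a concave function of how it is split. It may also be the mutual information between the two sides, or the connectivity function of a matroid. Not every submodular function is expressible by cuts, even with auxiliary nodes [Živný et al. 2009].

**1.1. Results to Date.** The offline pairwise problem is an instance of (IS); see Bampis et al. [2019] for the binary case. For one pixel there is a 2-competitive online algorithm [Bansal et al. 2015].

In general (OIS) is a metrical task system. The bound of Bubeck et al. [2021] for such systems is quadratic in $n$, even for two colors. A better bound comes from passing to real colors, which gives a convex function chasing problem. That problem has ratio $O(n)$ [Sellke 2020; Argue et al. 2021]. Convexity alone can give nothing more, since Christianson [2026] proves an $\Omega(n)$ lower bound for chasing in every norm.

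Bhattacharya et al. [2023] obtain a logarithmic ratio in $\ell_1$ for packing and covering constraints, allowing a small violation. Their coefficients are nonnegative, whereas separation terms have mixed signs. Hazan and Kale [2012] treat arbitrary submodular costs, but bound additive regret against a fixed set.

**1.2. Our Results.** We say that an algorithm has *guarantee* $(\delta,\Gamma)$ if, for every sequence $Y^0=X^0,Y^1,\dots,Y^H$, its expected total cost is at most

$$(1+\delta)\sum_tF_t(Y^t)+\Gamma\sum_t\|Y^t-Y^{t-1}\|_1 .$$

There is no additive constant.

THEOREM 1.1. *Let $0<\delta\le1$. Against an oblivious adversary there are randomized online algorithms with the following guarantees.*

(a) *For frames of the form (1), $\Gamma=O(\delta^{-1}\log^6 n)$.*

(b) *For arbitrary frames $F_t:\{0,\dots,U\}^V\to[0,\infty]$ that are not identically infinite and satisfy $F_t(X\wedge Y)+F_t(X\vee Y)\le F_t(X)+F_t(Y)$, $\Gamma=O(\delta^{-1}\log^6(nU))$.*

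For $U=1$, part (b) covers all nonnegative submodular set functions. For general $U$ it covers nonconvex deviation with convex separation. Section 5 shows that a logarithmic ratio is unavoidable, and that the ratio is $\Omega(n)$ for fixed $U$ when deviation and separation are both arbitrary.

The proof has two parts. The comparison theorem of Section 3 shows that pairwise information about a random set controls every submodular cost. Section 4 maintains a random set of low expected cost, together with a slowly moving vector to which that theorem applies.

Several ideas are borrowed. Lemma 3.2 adapts Razborov's [1992] proof that submodular complexity measures of Boolean functions are at most linear; see also Robere and Zuiddam [2021]. His argument uses complements, which may be infinitely expensive here, and we replace them by shifts. The update rule is mirror descent, as used for task systems by Bubeck et al. [2021] and Coester and Lee [2019]. Random centers at geometric scales are familiar from tree embeddings [Fakcharoenphol et al. 2004], and pairs of consecutive centers from oblivious routing [Rozhoň et al. 2022].

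## 2. *A Model for Online Submodular Costs*

The frames are fixed in advance, independently of the algorithm's random choices. Each is revealed in full before it is colored. As is usual in competitive analysis, computation is unrestricted. In particular, we assume that convex programs are solved exactly.

Call a function $f:2^W\to[0,\infty]$ on a finite set $W$ *normal* if it is submodular and $f(\emptyset)=f(W)=0$. Its Lovász extension is

$$\hat f(v)=\int_{-\infty}^{\infty}f(\{i:v_i>\theta\})\,d\theta,\qquad v\in\mathbb R^W.$$

It is nonnegative, positively homogeneous, and unchanged by adding a constant to $v$. It is convex, and hence subadditive [Lovász 1983; Fujishige 2005]. Integrating the submodular inequality gives

$$\hat f(v\wedge v')+\hat f(v\vee v')\le\hat f(v)+\hat f(v').\tag{2}$$

For any $f:2^V\to[0,\infty]$ and $o\in[0,1]^V$, write
$$\bar f(o)=\int_0^1f(\{i:o_i>\theta\})\,d\theta.$$
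All constants in $O(\cdot)$ are absolute.

## 3. *A Reduction to the Binary Case and the Comparison Theorem*

**3.1. The Binary Problem.** The following theorem is proved in Section 4.

THEOREM 3.1. *Let $0<\delta\le1$ and $S_0\subseteq V$. Let submodular functions $f_t:2^V\to[0,\infty]$, none identically infinite, arrive online. A deterministic algorithm produces $o^t\in[0,1]^V$, with $o^0=\mathbf 1_{S_0}$, such that for all $S_1,\dots,S_H$,*

$$\sum_t\big(\bar f_t(o^t)+\|o^t-o^{t-1}\|_1\big)\le(1+\delta)\sum_tf_t(S_t)+O(\delta^{-1}\log^6n)\sum_t|S_t\triangle S_{t-1}|.$$

PROOF OF THEOREM 1.1. For (b), encode $X$ by the set $\{(i,\alpha):1\le\alpha\le X_i\}$. Give infinite cost to sets that encode no coloring. This yields a submodular function on $nU$ elements, and $\ell_1$ distance becomes Hamming distance. Apply Theorem 3.1, draw one uniform $\theta\in(0,1)$, and output $\{o^t>\theta\}$ at every time. The expected cost equals the fractional cost.

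For (a), let $w_{ti}^\alpha=G_{ti}(\alpha)-G_{ti}(\alpha-1)$. Run one copy of the binary algorithm for each threshold $\alpha$, on the generalized s-excess functions

$$f_t^\alpha(S)=R_t(S)+\sum_{i\in S}(w_{ti}^\alpha)^++\sum_{i\notin S}(-w_{ti}^\alpha)^+ .$$

Put $g_t=\sum_i\min G_{ti}$. By convexity,
$$F_t(Y)=g_t+\sum_\alpha f_t^\alpha(\{Y\ge\alpha\}).$$
The movement of $Y$ is likewise the sum of the movements of its level sets.

Let $o^{t,\alpha}$ be the outputs, which need not be nested, and let $O^t=\sum_\alpha o^{t,\alpha}$. Output $X_i^t=\lfloor O_i^t+\theta\rfloor$. The expected movement is $\|O^t-O^{t-1}\|_1$, which is at most the total movement of the copies. The expected separation cost is $\hat R_t(O^t)\le\sum_\alpha\hat R_t(o^{t,\alpha})$.

The expected deviation cost of pixel $i$ is the linear interpolation of $G_{ti}$ at $O_i^t$. Since $w_{ti}^\alpha$ is nondecreasing in $\alpha$, this is at most $G_{ti}(0)+\sum_\alpha w_{ti}^\alpha o_i^{t,\alpha}$. Hence
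$$\mathbb EF_t(X^t)\le g_t+\sum_\alpha\bar f_t^\alpha(o^{t,\alpha}).$$
Summing the guarantees of the copies proves (a). □

**3.2. The Comparison Theorem.** The *cells* of a family of sets are the classes of elements that no member of the family separates. There may be exponentially many cells in the size of the family, so paying for them one at a time is too expensive.

LEMMA 3.2. *Let $f$ be normal, and let $g:W\to[0,1]$ be constant on each cell of $S_1,\dots,S_m$. Then*

$$\hat f\Big(\sum_{l=1}^m\mathbf 1_{S_l}+g\Big)\le4\sum_{l=1}^mf(S_l).$$

PROOF. Let $b_l=\mathbf 1_{S_1}+\dots+\mathbf 1_{S_l}$. Let $\xi_l$ assign independent fair bits to the cells of $S_1,\dots,S_l$, and put $E_l=\mathbb E\hat f(b_l+\xi_l)$. Since $\xi_0$ is constant, $E_0=0$.

Take independent copies $\xi,\xi'$ of $\xi_{l-1}$, and set

$$v=b_{l-1}+\xi+2\cdot\mathbf 1_{S_l},\qquad v'=b_{l-1}+\xi'+1 .$$

Then $v\ge v'$ on $S_l$, and $v\le v'$ elsewhere. So $v\wedge v'-b_l$ equals $\xi'$ on $S_l$ and $\xi$ elsewhere. Similarly, $v\vee v'-b_l-1$ equals $\xi$ on $S_l$ and $\xi'$ elsewhere. Both vectors have the law of $\xi_l$. By (2) and subadditivity,
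$$2E_l\le2E_{l-1}+2f(S_l).$$
Therefore $E_m\le\sum_lf(S_l)$.

Suppose now that $g$ is binary. Let $\xi=\xi_m$, and let $\xi'$ equal $\xi$ where $g=1$ and $1-\xi$ where $g=0$. Then

$$g=(\xi\wedge\xi')\vee\big((1-\xi)\wedge(1-\xi')\big).$$

Each of the four vectors on the right has the law of $\xi_m$. Adding $b_m$ commutes with $\wedge$ and $\vee$. Thus (2) and nonnegativity give $\hat f(b_m+g)\le4E_m$. A general $g$ is an average of binary ones, and $\hat f$ is convex. □

For a random set $S\subseteq W$ with law $\mu$, define its *mean* and its *cut metric* by

$$x_i=\Pr(i\in S),\qquad d_{ij}=\Pr(|S\cap\{i,j\}|=1).$$

A vector $u$ is *$\beta$-Lipschitz* if $|u_i-u_j|\le\beta d_{ij}$ for all $i,j$.

THEOREM 3.3 (COMPARISON THEOREM). *For $|W|=N\ge2$ there is $1\le\Lambda=O(\log^2N)$ with the following property. For every normal $f$, every $\mu$, and every $\beta$-Lipschitz $u$ with $0<\beta\le1/\Lambda$,*

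$$\hat f(x+u)\le(1+3\beta\Lambda)\,\mathbb E_\mu f .$$

PROOF. Assume $\mathbb E_\mu f<\infty$. Minimizing $\mathbb E_\mu f$ with $x$ and $d$ fixed is a linear program with at most $N^2$ equality constraints. We may therefore assume that $\mu$ is supported on at most $N^2$ sets. We show that for 1-Lipschitz $u$,

$$\hat f(\Lambda x+u)\le4\Lambda\,\mathbb E_\mu f.\tag{3}$$

The theorem then follows from $x+u=(1-\beta\Lambda)x+\beta(\Lambda x+u/\beta)$ and $\hat f(x)\le\mathbb E_\mu f$.

Let $r_k=2^{-k}$ and $\mathcal F_0=\emptyset$. For $k\ge1$, form a random family $\mathcal F_k$ as follows. Ignore the sets with $\mu(S)<r_k/(2N^2)$, whose total mass is at most $r_k/2$. Include each other set independently with probability $\min\{1,4\mu(S)\ln N/r_k\}$.

A pair with $d_{ij}>r_k$ remains unseparated with probability at most $N^{-2}$. So with probability at least $1/2$ all cells have diameter at most $r_k$. Condition $\mathcal F_k$ on this event, which at most doubles each inclusion probability. For every set $S$ in the support,

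$$\sum_kr_k\Pr(S\in\mathcal F_k)\le2\sum_{r_k\le\mu(S)}r_k+\sum_{\mu(S)<r_k\le2N^2\mu(S)}8\mu(S)\ln N=O(\mu(S)\log^2N).\tag{4}$$

On each cell of $\mathcal F_k$, let $u_k$ take the value of $u$ at one element of the cell. Then $\|u-u_k\|_\infty\le r_k$ and $u_0$ is constant. Moreover $u_k=u$ once $r_k$ is smaller than every positive distance, and we stop at such a $k$.

The difference $u_k-u_{k-1}$ lies in $[-3r_k,3r_k]$ and is constant on the cells of $\mathcal G_k=\mathcal F_k\cup\mathcal F_{k-1}$. Lemma 3.2 gives

$$\hat f\Big(6r_k\sum_{S\in\mathcal G_k}\mathbf 1_S+u_k-u_{k-1}\Big)\le24r_k\sum_{S\in\mathcal G_k}f(S).$$

Sum over $k$ and take expectations. With $\lambda(S)=\sum_k6r_k\Pr(S\in\mathcal G_k)$, subadditivity and convexity yield

$$\hat f\Big(\sum_S\lambda(S)\mathbf 1_S+u\Big)\le4\sum_S\lambda(S)f(S).$$

By (4), $\lambda(S)\le\Lambda\mu(S)$ for a suitable $\Lambda=O(\log^2N)$. Adding $\sum_S(\Lambda\mu(S)-\lambda(S))\mathbf 1_S$ to the argument proves (3). □

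**3.3. An Illustration.** For a cut function, Theorem 3.3 can be checked one arc at a time. A general submodular function has no arcs. The dual form of the theorem, which we do not need later, supplies a substitute for them.

COROLLARY 3.4. *Let $f$ be normal and finite. Let $\varphi\in\mathbb R^W$ satisfy $\varphi(W)=0$ and $\varphi(S)\le f(S)$ for all $S$. There is a nonnegative flow $c$ on the complete digraph, with net outflow $\varphi_i$ at each node $i$, such that*

$$\varphi(S)+c(\partial S)/\Lambda\le4f(S)\qquad\text{for all }S.$$

*Here $c(\partial S)$ is the total flow on arcs with exactly one end in $S$.*

PROOF. Fix $\mu$. By flow duality, the least value of $\mathbb E_\mu c(\partial S)=\sum c_{ij}d_{ij}$ equals the greatest value of $\varphi\cdot u$ over 1-Lipschitz $u$. Since $\varphi\cdot v\le\hat f(v)$ for all $v$, inequality (3) bounds this value by $\Lambda\,\mathbb E_\mu[4f(S)-\varphi(S)]$. We may restrict to flows with entries at most $\|\varphi\|_1$, so the minimax theorem gives one flow that works for all $\mu$. □

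The left side is an s-excess function. If $f$ is symmetric, adding the inequalities for $S$ and its complement gives $c(\partial S)\le4\Lambda f(S)$. The greedy algorithm provides a $\varphi$ with $\varphi(S_0)=f(S_0)$ for any chosen $S_0$. Thus some undirected graph has cut function at most $f$ everywhere, and at least $f(S_0)/O(\log^2N)$ at $S_0$.

## 4. *The Algorithm*

By adding pixels on which the costs do not depend, we may assume that $n$ exceeds a large constant. Let $W$ consist of $V$, a source $s$, and a set $T$ of $n$ sinks, so that $N=2n+1$. Fix a sink $c_0$.

Identify $S\subseteq V$ with $S\cup\{s\}$. Extend each $f_t$ by the value $0$ on the empty subset of $W$ and on $W$ itself, and by $\infty$ on all remaining sets. The extension is normal.

For a distribution $\mu$ on the sets $S\cup\{s\}$, put $p(\mu)=(x,d)$. This map is linear, and we denote its image by $\mathcal P$. We write $p(S)$ when $\mu$ is a point mass.

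**4.1. The Potential Function.** Let $L=\lceil\log_2N\rceil$ and $r_k=2^{-k}$. The potential is a function of

$$p\in\mathcal P,\qquad y\in[-1,1]^W,\qquad b\in[0,L]^{\{1,\dots,L\}\times W}.$$

The vector $y$ will be dual to the movement. The prices $b$ will prevent any node from influencing too many others. For $1\le k\le L$, define a probability distribution on $c\in W$ by

$$K_k(i,c)=\frac{\exp(-d_{ic}/r_k-b_{kc})}{Z_k(i)},$$

where $Z_k(i)$ is the normalizing sum.

Given a node $i$, draw *centers* $c_k\sim K_k(i,\cdot)$ independently, and put $c_{L+1}=i$. Write $\mathbb E_i$ for expectation in this experiment. Set $\langle F\rangle=\sum_i\mathbb E_iF$ and $\|F\|^2=\langle F^2\rangle$. For $1\le k\le L+1$, let $\sigma_k=(c_{k-1},c_k)$. Let $a_k$ be the conditional mean of $y_i$ given $\sigma_k$, when $i$ is uniform on $W$.

We use two kinds of *probes*, each linear in $p$:

- $q_l=x_i-x_{c_l}$ for $0\le l\le L$, with weight $1/r_l$;
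- $q_{kl}=d_{ic_k}-d_{c_lc_k}$ for $1\le k<l\le L$, with weight $1/(Lr_l)$.

In both cases $|q|\le d_{ic_l}$. We write $r(q)=r_l$, and $w(q)$ for the weight. Define

$$A=\sum_{k=1}^{L+1}r_k\|a_k\|^2,\qquad Q=\sum_qw(q)\|q\|^2,\qquad B=\sum_{k=1}^Lr_k\Big(\sum_i\ln Z_k(i)+2\sum_cb_{kc}\Big),$$

$$\Phi=-y\cdot x+\eta A+\frac1\eta\Big(C_1Q+C_2L^2B+N^{-2}|(p,b)|^2\Big),$$

where $|\cdot|$ is the Euclidean norm. The algorithm will follow the vector $-\nabla_y\Phi$. The term $A$ lets this vector lag behind $x$ by a nearly Lipschitz amount. The last three terms make $\Phi$ convex.

PROPOSITION 4.1. *There are absolute constants $C_1,C_2$ such that the following hold for all sufficiently large $N$ and all $0<\eta\le1/L$.*

(a) *$-\nabla_y\Phi=x+u+e$, where $u$ is $3\eta L$-Lipschitz and $\|e\|_\infty\le\eta/N$.*

(b) *$\Phi$ is jointly convex on its domain.*

(c) *If $b$ minimizes $\Phi(p,y,\cdot)$, then for all $S,S'\subseteq V$,*
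$$|\nabla_p\Phi\cdot(p(S)-p(S'))|\le\Gamma_0|S\triangle S'|,\qquad\Gamma_0=O(L^3/\eta).$$

**4.2. Analysis of the Potential.** Dots denote derivatives along a line in the affine hull of the domain. Put $\omega=|(\dot p,\dot b)|$. Let

$$\nu_k=-d_{ic_k}/r_k-b_{kc_k},\qquad\psi_k=\dot\nu_k-\mathbb E_i\dot\nu_k,\qquad\psi_0=\psi_{L+1}=0.$$

Let $P$ be a product of kernels $K_k(i,c_k)$ at distinct levels, and let $\psi$ be the sum of the corresponding $\psi_k$. Since the exponents are linear,

$$\dot P=P\psi,\qquad\ddot P=P(\psi^2-\mathbb E_i\psi^2),\qquad\ddot B=I:=\sum_kr_k\|\psi_k\|^2.\tag{5}$$

The weights satisfy

$$\sum_{q\text{ involving }c_k}w(q)r(q)^2\le3r_k,\qquad\sum_qw(q)r(q)=O(L).\tag{6}$$

Call $c_l$ *far* if $d_{ic_l}>20Lr_l$. Since $Z_l(i)\ge e^{-L}$, this has probability at most $Ne^{-19L}\le N^{-18}$. We always have $|q|\le1$, $|\dot q|\le2\omega$, $w(q)\le2N$ and $|\psi_k|\le4\omega/r_k\le8N\omega$. Each sum below has $O(L^2)$ terms for each of the $N$ nodes. So with $\rho=N^{-10}$, far centers contribute $O(\rho\omega)$ to first-order estimates and $O(\rho\omega^2)$ to second-order ones.

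PROOF OF (a). We have $\partial\|a_k\|^2/\partial y_i=2\mathbb E_ia_k$, $|a_k|\le1$ and $a_{L+1}=y_i$. Take
$$u_i=-2\eta\sum_{k\le L}r_k\mathbb E_ia_k,\qquad e=-2\eta r_{L+1}y.$$

Changing all exponents of a kernel by at most $\Delta$ changes the kernel by at most $\Delta$ in $\ell_1$. Indeed, by (5), the derivative along the connecting segment has $\ell_1$ norm equal to the mean absolute deviation of a variable in $[-\Delta,\Delta]$. So the laws of $\sigma_k$ under $\mathbb E_i$ and $\mathbb E_j$ differ by at most $\frac32d_{ij}/r_k$ in $\ell_1$. Summing over $k$ proves the claim. □

PROOF OF (b). Put $M=\sum_qw(q)\|\dot q\|^2$.

*Step 1: the term $Q$.* For a probe $q$, let $\psi$ correspond to the centers it involves. By (5),

$$(\|q\|^2)''=2\|\dot q\|^2+4\langle\psi q\dot q\rangle+\langle(\psi^2-\mathbb E_i\psi^2)q^2\rangle\ge\|\dot q\|^2-\langle(3\psi^2+\mathbb E_i\psi^2)q^2\rangle .$$

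Outside the far event, $|q|\le20Lr(q)$. Given $i$, the $\psi_k$ are independent and centered. Hence (6) gives

$$\ddot Q\ge M-O(L^2I+\rho\omega^2).\tag{7}$$

*Step 2: the term $A$.* Fix $k$ and let $\psi=\psi_{k-1}+\psi_k$. Let $h_k$ be the conditional mean of $\dot y_i$ given $\sigma_k$. We have

$$\|a_k\|^2=\max_a\langle2y_ia-a^2\rangle,\tag{8}$$

where $a$ ranges over functions of $\sigma_k$. At parameter $\tau$ along the line, use the test function $a_k+\tau h_k$, with $a_k$ and $h_k$ computed at $\tau=0$. This gives a smooth lower bound that is exact at $\tau=0$. Therefore

$$(\|a_k\|^2)''\ge\langle(\psi^2-\mathbb E_i\psi^2)(2y_ia_k-a_k^2)\rangle+4\langle\psi\dot y_ia_k\rangle+4\langle\psi(y_i-a_k)h_k\rangle+2\|h_k\|^2 .$$

The first term is at least $-6\|\psi\|^2$. The third is at least $-16\|\psi\|^2-\|h_k\|^2$. Define

$$g_k(i)=r_k\mathbb E_i[(\psi_{k-1}+\psi_k)a_k],\qquad\phi=\dot x-2\eta\sum_kg_k .$$

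Summing over $k$, we obtain

$$(-y\cdot x+\eta A)''\ge\eta\sum_kr_k\|h_k\|^2-2\dot y\cdot\phi-O(\eta I).\tag{9}$$

*Step 3: the cross term.* For $\phi\in\mathbb R^W$ and $1\le l\le L$, let
$$D_l(\phi)=\min_{\pi_l}\|\phi_i-\pi_l(c_l)\|,$$
where $\pi_l$ ranges over functions on $W$. Put $D_0(\phi)=\|\phi_i\|$ and $D_{L+1}(\phi)=0$, corresponding to $\pi_0=0$ and $\pi_{L+1}=\phi$. Then
$$[\phi]^2=\sum_{l=0}^LD_l(\phi)^2/r_l$$
defines a norm.

Take the minimizing functions $\pi_l$. The difference $\pi_l(c_l)-\pi_{l-1}(c_{l-1})$ depends only on $\sigma_l$, so telescoping gives

$$\dot y\cdot\phi=\sum_{l=1}^{L+1}\big\langle h_l\,(\pi_l(c_l)-\pi_{l-1}(c_{l-1}))\big\rangle\le\sum_{l=1}^{L+1}\|h_l\|\,(D_l(\phi)+D_{l-1}(\phi)).$$

Consequently

$$2\dot y\cdot\phi\le\eta\sum_lr_l\|h_l\|^2+\frac6\eta[\phi]^2.\tag{10}$$

*Step 4: the norm of $\phi$.* The probes $q_l$ show that $[\dot x]^2\le M$, because $\dot x_{c_0}=0$. To bound $[g_k]$, let $\psi=\psi_{k-1}+\psi_k$ and divide the levels $l$ into two groups.

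If $20Lr_l\ge r_k$, use $D_l(g_k)^2\le\|g_k\|^2\le r_k^2\|\psi\|^2$. These levels contribute $O(Lr_k\|\psi\|^2)$ to $[g_k]^2$.

If $20Lr_l<r_k$, then $l>k$, and we use $\pi_l=g_k$. Let $j=c_l$ be a center that is not far, so that $d_{ij}<r_k$. Write $\nu^i(\sigma_k)$ for the sum of the exponents of the random entries of $\sigma_k$, with base node $i$. Then
$$g_k(i)=r_k\operatorname{Cov}_i(\dot\nu^i,a_k)=r_k\operatorname{Cov}_i(\psi,a_k).$$
With $\psi$ still referring to base node $i$,

$$g_k(j)=r_k\operatorname{Cov}_j(\psi,a_k)+r_k\operatorname{Cov}_j(\dot\nu^j-\dot\nu^i,a_k).$$

The law of $\sigma_k$ under $\mathbb E_j$ has density $1+O(d_{ij}/r_k)$ with respect to its law under $\mathbb E_i$. Hence the first term differs from $g_k(i)$ by $O(d_{ij}\mathbb E_i|\psi|)$. The second term is $O(r_k\mathbb E_i|\dot\nu^j-\dot\nu^i|)$, with $j$ held fixed.

Now $\dot\nu^j-\dot\nu^i=\sum_{k'}\dot q_{k'l}/r_{k'}$, where $k'$ ranges over the positive members of $\{k-1,k\}$. Square, average over $j$, and sum over $i$. Apart from far centers, this gives

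$$\frac{D_l(g_k)^2}{r_l}=O\Big(L^2r_l\|\psi\|^2+\sum_{k'}\frac{\|\dot q_{k'l}\|^2}{r_l}\Big).$$

Over the levels of this group, the first term again sums to $O(Lr_k\|\psi\|^2)$. Each probe $q_{k'l}$ occurs for at most two values of $k$. Thus
$$\sum_k[g_k]^2=O(LI+LM+\rho\omega^2).$$
Since $\eta\le1/L$,

$$[\phi]^2\le2M+8\eta^2(L+1)\sum_k[g_k]^2=O(M+I+\rho\omega^2).\tag{11}$$

Combining (5), (7) and (9)–(11), we get

$$\eta\ddot\Phi\ge-O(M+I+\rho\omega^2)+C_1\big(M-O(L^2I+\rho\omega^2)\big)+C_2L^2I+2N^{-2}\omega^2 .$$

This is nonnegative if we choose $C_1$ large, then $C_2$ large, and then $N$ large. □

PROOF OF (c). Consider directions with $\dot y=0$, and put $J=\sum_kr_k\langle|\psi_k|\rangle$. By (5), (6) and (8),

$$|\dot A|=O(J),\qquad|\dot Q|=O\Big(L^2\max_q\langle|\dot q|\rangle+L^2J+\rho\omega\Big).\tag{12}$$

We first show that every *load* $m_k(c)=\sum_iK_k(i,c)$ is less than 3. Abbreviate it to $m$. In the direction of the coordinate $b_{kc}$ we have $\dot q=0$, $J\le2r_km$ and $\dot B=r_k(2-m)$. Hence

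$$\eta\,\frac{\partial\Phi}{\partial b_{kc}}=C_2L^2r_k(2-m)+O\big(C_1L^2r_k(m+1)\big).$$

When $C_2/C_1$ is large, this is positive for $m\le1$ and negative for $m\ge3$. Optimality of $b$ therefore forces $b_{kc}=0$ in the first case and $b_{kc}=L$ in the second.

Fix $k$, write $\zeta_i=e^{-b_{ki}}$, and choose $c$ minimizing $\zeta_cZ_k(c)$. By the symmetry of $d$,

$$m_k(c)=\zeta_c\sum_i\frac{e^{-d_{ic}/r_k}\zeta_i}{\zeta_iZ_k(i)}\le\frac{\zeta_cZ_k(c)}{\zeta_cZ_k(c)}=1 .$$

So $\zeta_c=1$, and the minimum is $Z_k(c)\ge1$. It follows that $\zeta_i\ge1/Z_k(i)\ge1/N$ for all $i$. All prices are thus at most $\ln N<L$, and all loads are less than 3.

It suffices to treat sets $S,S'$ that differ in one pixel $j$. The direction $p(S)-p(S')$ has at most $N$ nonzero entries. Each involves $j$ and has absolute value 1. By the load bound, $\langle|\dot\nu_k|\rangle\le4/r_k$, so $J$ and $|\dot B|$ are $O(L)$.

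A probe has nonzero derivative only if $i$ or one of its centers equals $j$. Hence $\langle|\dot q|\rangle=O(1)$. Now (12) gives $|\dot A|=O(L)$ and $|\dot Q|=O(L^3)$. The derivatives of $y\cdot x$ and $N^{-2}|(p,b)|^2$ are $O(1)$, and (c) follows. □

**4.3. Removing Small Gaps.** The error $e$ in Proposition 4.1(a) cannot be ignored, since costs may be infinite. We remove it by solving an instance of (IS) on the complete graph. For $\varepsilon>0$, let

$$v(z)=\operatorname*{argmin}_{v\in\mathbb R^W}\ \tfrac12\sum_i(v_i-z_i)^2+\varepsilon\sum_{i<j}|v_i-v_j| .$$

Part (iii) of the next lemma is an instance of the principle of Crandall and Tartar [1980].

LEMMA 4.2. *Let $v=v(z)$ and $v'=v(z')$. Then:*

(i) *$\|v-z\|_\infty\le N\varepsilon$;*

(ii) *$v_i>v_j$ implies $z_i-z_j\ge v_i-v_j+2\varepsilon$;*

(iii) *$\|v-v'\|_1\le\|z-z'\|_1$.*

PROOF. Optimality gives $z_i=v_i+\varepsilon\sum_{j\ne i}\xi_{ij}$, where $\xi_{ij}=-\xi_{ji}$ is a subgradient of the absolute value at $v_i-v_j$. This proves (i). If $v_i>v_j$, then $\xi_{ij}-\xi_{ji}=2$ and $\xi_{ik}\ge\xi_{jk}$ for all other $k$. This proves (ii).

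Let $S=\{i:v_i>v_i'\}$. For $i\in S$ and $j\notin S$ we have $\xi_{ij}\ge\xi_{ij}'$, and terms internal to $S$ cancel. So $\sum_S(v_i-v_i')\le\sum_S(z_i-z_i')$. Adding the inequality with $v$ and $v'$ interchanged proves (iii). □

**4.4. The Formal Description of the Algorithm.** Set

$$\beta=\frac{\delta}{8\Lambda},\qquad\eta=\frac{\beta}{3L},\qquad\varepsilon=\frac\eta N,\qquad\kappa=\frac1{1-2\beta}.$$

Initially $\mu^0$ is the point mass at $S_0$, $y^0=0$, and $b^0$ minimizes $\Phi(p(S_0),0,\cdot)$. Steps (2) and (3) below are also performed for $t=0$.

**procedure online s-excess** $(f_t)$

Step (1). Over all $y$, $b$, and distributions $\mu$ on sets of finite cost, find $(\mu^t,y^t,b^t)$ minimizing
$$\Phi(p(\mu),y,b)+z^{t-1}\cdot y-\gamma^{t-1}\cdot p(\mu)+\mathbb E_\mu f_t .$$

Step (2). At $(p^t,y^t,b^t)$, where $p^t=p(\mu^t)$, set $z^t=-\nabla_y\Phi$ and $\gamma^t=\nabla_p\Phi$.

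Step (3). Let $v^t=v(z^t)$. Output $o_i^t=\min\{1,\kappa(v_i^t-v_{c_0}^t)\}$ for $i\in V$.

**4.5. The Competitive Ratio of the Algorithm.**

LEMMA 4.3. *We have $o^t\in[0,1]^V$ and $o^0=\mathbf 1_{S_0}$. Moreover,*
$$\bar f_t(o^t)\le(1+\delta)\mathbb E_{\mu^t}f_t,\qquad\|o^t-o^{t-1}\|_1\le(1+\delta)\|z^t-z^{t-1}\|_1 .$$

PROOF. We omit the index $t$. By Proposition 4.1(a), $z$ is within $\varepsilon$ of $z^*=x+u$ in each coordinate, where $u$ is $\beta$-Lipschitz. By Lemma 4.2(ii), $v_i>v_j$ implies $z_i^*-z_j^*\ge v_i-v_j$. So every nonempty proper level set of $v$ is also a level set of $z^*$, on an interval of thresholds that is at least as long. For every normal $f$, Theorem 3.3 now gives

$$\hat f(v)\le\hat f(z^*)\le(1+3\delta/8)\,\mathbb E_\mu f .$$

Apply this to the extension of the zero function on $2^V$. It shows that every nonempty proper level set of $v$ contains $s$ and avoids $T$. Thus $v$ is constant and minimal on $T$, and $o\ge0$. By Lemma 4.2(i),

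$$v_s-v_{c_0}\ge1-\beta-2(N+1)\varepsilon\ge1/\kappa .$$

For $0<\theta<1$, the set $\{o>\theta\}\cup\{s\}$ is therefore the level set of $v$ at $v_{c_0}+\theta/\kappa$. Hence every nonnegative submodular $f$ on $2^V$ satisfies
$$\bar f(o)\le\kappa\hat f(v)\le(1+\delta)\mathbb E_\mu f.$$
At time 0, take $f$ to be zero at $S_0$ and infinite elsewhere. This gives $o^0=\mathbf 1_{S_0}$.

Finally, all $n$ sinks share the value $v_{c_0}$. Writing $\Delta$ for the change in one step,

$$\|\Delta o\|_1\le\kappa\Big(\sum_{i\in V}|\Delta v_i|+n|\Delta v_{c_0}|\Big)\le\kappa\|\Delta v\|_1\le\kappa\|\Delta z\|_1.\qquad\square$$

LEMMA 4.4. *For all $S_1,\dots,S_H$,*
$$\sum_t\big(\mathbb E_{\mu^t}f_t+\|z^t-z^{t-1}\|_1\big)\le\sum_tf_t(S_t)+2\Gamma_0\sum_t|S_t\triangle S_{t-1}| .$$

PROOF. Assume that all $f_t(S_t)$ are finite. Define

$$\Pi_t=\min_{p,y,b}\ \big[\Phi(p,y,b)+z^t\cdot y-\gamma^t\cdot(p-p(S_t))\big].$$

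At $(p^t,y^t,b^t)$, the gradient of the bracket in $(p,y)$ vanishes and $b^t$ is optimal. By convexity the minimum is attained there.

The optimality conditions of Step (1), in $y$ and in $\mu$ respectively, give

$$(z^t-z^{t-1})\cdot y^t=\|z^t-z^{t-1}\|_1,$$
$$(\gamma^t-\gamma^{t-1})\cdot(p(S_t)-p^t)\ge\mathbb E_{\mu^t}f_t-f_t(S_t).$$

Use $(p^t,y^t,b^t)$ as a candidate in the definition of $\Pi_{t-1}$. We obtain

$$\Pi_t-\Pi_{t-1}\ge\|z^t-z^{t-1}\|_1+\mathbb E_{\mu^t}f_t-f_t(S_t)+\gamma^{t-1}\cdot(p(S_t)-p(S_{t-1})).$$

By Proposition 4.1(c), the last term is at least $-\Gamma_0|S_t\triangle S_{t-1}|$.

It remains to bound $\Pi_H-\Pi_0$. Let $b^*$ minimize $\Phi(p(S_H),0,\cdot)$. Convexity, the optimality of $b^*$, and Proposition 4.1(c) at this point give

$$\Pi_H\le\Phi(p(S_H),0,b^*)\le\Phi(p(S_0),0,b^0)+\Gamma_0|S_H\triangle S_0|=\Pi_0+\Gamma_0|S_H\triangle S_0| .$$

Summing over $t$ and using the triangle inequality completes the proof. □

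Since $\Gamma_0=O(L^3/\eta)=O(L^4\Lambda/\delta)=O(\delta^{-1}\log^6n)$, Lemmas 4.3 and 4.4 prove Theorem 3.1, and with it Theorem 1.1.

## 5. *Lower Bounds*

Bubeck et al. [2023] prove that metrical task systems on every metric space of $m$ points have randomized competitive ratio $\Omega(\log m)$. Equally spaced points on a line embed in (OIS) with two colors, as follows. Order constraints force the pixels of color 1 to form a prefix. The arc $(k,k+1)$ charges the prefix of length $k$, and deviations at the two end pixels charge the empty and the full prefix. So the ratio in Theorem 1.1 must be $\Omega(\log n)$.

Without submodularity the ratio is exponentially worse.

PROPOSITION 5.1. *Allow arbitrary $[0,\infty]$-valued deviation functions and pairwise separation functions of $X_i-X_j$. For some fixed $U$ and infinitely many $n$, the randomized competitive ratio is $\Omega(n)$.*

PROOF. We use low-density parity-check codes [Gallager 1963]. There are constants $w$ and $c>0$ such that, for infinitely many $k$, some binary linear code of length $k$ has dimension and distance at least $ck$. The code is defined by at most $k$ parity checks, each on at most $w$ bits.

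Create a pixel for each bit and for each check, and let $U=2^{w+1}$. Deviation functions restrict bit pixels to $\{0,1\}$. They restrict a check pixel to the colors $2\pi$, where the binary digits $\pi_j$ of $\pi$ satisfy the check.

Between a check and its $j$th bit, allow exactly the differences $2\pi-\pi_j$, at zero cost. The parity of the difference determines the bit, and then the difference determines $\pi$. So the colorings of finite cost correspond to codewords.

Choose $\lceil ck\rceil$ coordinates on which the code takes all possible values. Frame $t$ fixes the first $t$ of them to the first $t$ bits of a uniformly random string. In each frame after the first, the algorithm must change its codeword with probability $1/2$, at cost at least $ck$. Its expected cost is $\Omega(k^2)$, while the offline cost is $O(k)$. Independent repetitions absorb any additive constant. □

## 6. *Conclusions*

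Segmentation with convex deviation and submodular separation can be carried out frame by frame with only a polylogarithmic loss, whatever the number of colors. Apart from a factor $1+\delta$, the loss multiplies only the movement of the offline solution. Chasing Lovász extensions in $\ell_1$ is therefore exponentially easier than chasing general convex functions.

Three questions remain open here. The exponent 6 is unlikely to be optimal. We do not know the best value of $\Lambda$ in the comparison theorem. Finally, the binary algorithm stores only $O(n^2)$ numbers between frames, but Step (1) optimizes over distributions on $2^n$ sets. It would be interesting to obtain a polylogarithmic ratio in polynomial time from a value oracle.
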